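# Robust Ranking and Selection over General Uncertainty Sets: The Effective Number of Scenarios

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the selection of the design with the best worst-case mean when the uncertainty set of input distributions may be infinite. The simulation model is arbitrary, apart from a known bound on the conditional second moment of its output. The simulator's settings form a compact, weakly continuous family. We define an effective number of scenarios $M$, which depends on the uncertainty set, the available settings and a resolution. For $k$ designs and an optimality gap of at least $\delta$, the best guaranteed decay rate of the false-selection probability is $\delta^2/(k+M)$, up to universal factors in the rate and the resolution. In the same sense, the budget needed for error probability $\alpha$ is $[kM+(k+M)\log(1/\alpha)]/\delta^2$, except for a factor in the first term that is logarithmic in $k$ and a covering number.

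We then evaluate $M$. For a fixed number $d$ of exponential inputs with rates in an interval, black-box simulation has $M$ of order $\log^d(1/\delta)$. For a confidence region for $d\to\infty$ normal means, let $s$ be the ratio of run length to data size. The exponential growth rate of $M$ in $d$ is $\frac12\log(1+s)$ if inputs can be supplied to the simulator. It is $\frac s2\log(1/s)+O(s)$ for black-box simulation with $s\le1/4$.

*Key words:* Simulation optimization; ranking and selection; input uncertainty; computing budget allocation; minimax rate.

## 1 Introduction

Ranking and selection (R&S) divides a limited number of simulation runs among competing designs in order to find the best one. Optimal computing budget allocation (OCBA) does so by maximizing the probability of correct selection (Chen et al., 2000). When the input distribution is estimated from data, a robust choice is the design with the best worst-case mean over an uncertainty set of plausible distributions, called scenarios (Fan et al., 2020).

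Gao et al. (2017) brought OCBA to this problem. For $k$ designs, $m$ scenarios and normal outputs with known parameters, their asymptotic allocation uses only $k+m-1$ of the $km$ design–scenario pairs. Wan et al. (2024) developed this additive structure further. Li et al. (2025) gave a sequential procedure whose error decays exponentially and which samples exactly $k+m-1$ pairs infinitely often. The same finite problem is known as maximin action identification (Garivier et al., 2016). For it, Li et al. (2026) proved an instance-dependent rate, which is $\Delta^2/(km)$ up to a logarithm when all their gaps equal $\Delta$.

These results treat scenarios as unrelated. Yet Gao et al. (2017) obtain them by discretizing parameter ranges, so $m$ is the analyst's choice. Refining the grid sends $m$ to infinity while the decision problem hardly changes. Moreover, an allocation computed from known parameters need not keep its rate when it is tracked with estimates (Li & Wan, 2026). The cost of robustness for the undiscretized set, with nothing known about the means, therefore remains to be determined.

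Two other lines of work are relevant. Likelihood ratios let one run serve several distributions (Feng & Staum, 2017; Baik et al., 2023). They yield bandit bounds in terms of the overlap of these distributions (McMahan & Streeter, 2009; Lattimore et al., 2016). The closest such result is by Eldowa et al. (2024), who bound cumulative regret by a chi-square capacity and prove nearly matching lower bounds for three families. When only outputs are seen, the corresponding tool is optimal experimental design (Kiefer & Wolfowitz, 1960; Camilleri et al., 2021).

We show that one quantity, the *effective number of scenarios* $M(\varepsilon)$, governs robust selection in both situations. Under the moment and compactness assumptions of Section 2, the best guaranteed rate at a gap $\delta\le 1/8$ satisfies
$$\frac{c\,\delta^2}{k+M(\delta/20)}\le \mathcal R^*(\delta)\le\frac{15\,\delta^2}{k+M(4\delta)},$$
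where $c>0$ is universal. Both bounds hold for each individual uncertainty set, and the second applies to all sequential procedures. We also prove corresponding finite-budget bounds and evaluate $M$ for standard parametric sets. There, even a black-box simulator faces far fewer effective scenarios than a grid has points. We are not aware of an earlier characterization of this kind.

Section 2 gives the model. Section 3 proves the lower bounds and constructs a procedure. Section 4 evaluates $M$, and Section 5 concludes.

## 2 Problem Statement

### 2.1 Preliminaries

There are $k\ge2$ designs and a known nonempty set $\mathcal P$ of distributions for the uncertain input $\xi\in\Xi$ of one run. A *model* specifies, for each design $i$, the conditional law of the output $Y$ given $\xi$. The output may still be random given $\xi$, because of inputs whose laws are known. We assume only that, after scaling,
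$$E[Y^2\mid\xi]\le1. \tag{1}$$

To make a run, a procedure chooses a design and a *setting* $a\in\mathcal A$. The simulator draws $\xi$ from a known distribution $K_a$ and reports $Y$. Choices may be randomized and may depend on the past. Given the choices, each run is independent of the past. Two cases are of main interest:

- *Black-box access:* $\mathcal P=\{P_a:a\in\mathcal A\}$ and $K_a=P_a$. The procedure chooses a scenario and sees only the output, as in Gao et al. (2017).
- *Trace-driven access:* $\mathcal A=\Xi$ and $K_a$ is the point mass at $a$. The procedure supplies the input.

We assume that $\Xi$ and $\mathcal A$ are compact metric spaces and that $a\mapsto K_a$ is weakly continuous. Euclidean input spaces are covered by adding a point at infinity. We also assume that each $P\in\mathcal P$ is a known mixture of the $K_a$, so that it can be simulated.

We use the following notation:

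- $Pg=\int g\,dP$ and $Kg(a)=\int g\,dK_a$;
- $\|\nu\|=\sup_{|g|\le1}\int g\,d\nu$: the total variation norm;
- $h_i(\xi)$: the conditional mean output of design $i$, so that $|h_i|\le1$;
- $v_i=\sup_{P\in\mathcal P}Ph_i$: the worst-case mean of design $i$;
- $b=\arg\min_i v_i$: the best design;
- $\Delta=\min_{i\ne b}v_i-v_b>0$: the optimality gap;
- $m(\varepsilon)$: the smallest size of a subset of $\mathcal P$ within distance $\varepsilon$ of every scenario, possibly infinite.

### 2.2 Problem Formulation

Let $PFS_n$ be the probability of not selecting $b$ with a budget of $n$ runs. The optimal rate is
$$\mathcal R^*(\delta)=\sup_{\text{procedures}}\ \inf_{\text{models with }\Delta\ge\delta}\ \liminf_{n\to\infty}-\frac1n\log PFS_n ,$$
where a procedure may depend on $n$ and $\delta$. The optimal budget $n^*(\delta,\alpha)$ is the smallest $n$ for which some procedure has $PFS_n\le\alpha$ on every model with $\Delta\ge\delta$.

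For a probability measure $w$ on $\mathcal A$ and $\varphi\in L^2(w)$, define the signed measure $K_w\varphi=\int\varphi(a)K_a\,w(da)$. We call $w$ an *$(\varepsilon,M)$-plan* if every $P\in\mathcal P$ has a weight function $\varphi_P$ with
$$\|P-K_w\varphi_P\|\le\varepsilon,\qquad \int\varphi_P^2\,dw\le M. \tag{2}$$
The **effective number of scenarios** $M(\varepsilon)$ is the infimum of the $M$ for which such a plan exists, with $\inf\emptyset=\infty$. It does not depend on the model.

If design $i$ is run at a setting $A\sim w$, then $\varphi_P(A)Y$ estimates $Ph_i$ with bias at most $\varepsilon$ and second moment at most $M$. This holds for all scenarios at once. The weights may be negative, so they include interpolation formulas as well as likelihood ratios.

By the Cauchy–Schwarz inequality, every $(\varepsilon,M)$-plan satisfies
$$Pg-\varepsilon\le\Big(M\int (Kg)^2dw\Big)^{1/2}\qquad\text{for all }P\in\mathcal P,\ |g|\le1. \tag{3}$$
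Taking $g=1$ shows that $M(\varepsilon)\ge1/4$ for $\varepsilon\le1/2$.

## 3 Selection Procedure

We first bound what any procedure can achieve and then construct one.

### 3.1 Limits on Every Procedure

The following lemma is a converse to (3). It adapts the duality between linear estimation and testing (Donoho, 1994). It produces a random perturbation that raises the worst-case mean but is hard to detect at every setting.

**Lemma 1** *Let $0<\varepsilon<1$ and $0<M<M(\varepsilon)$. There are finitely many continuous functions $g_j:\Xi\to[-1,1]$ and probabilities $q_j$ such that $\sup_{P\in\mathcal P}Pg_j\ge\varepsilon$ for each $j$, and*
$$\sum_j q_j\,Kg_j(a)^2\le\varepsilon^2/M\qquad\text{for all }a\in\mathcal A .$$

**Proof.** Fix $M<M'<M(\varepsilon)$ and any $w$. The set
$$\Big\{K_w\varphi+\nu:\ \int\varphi^2dw\le M',\ \|\nu\|\le\varepsilon\Big\}$$
is convex. It is weak* compact, because $\varphi\mapsto K_w\varphi$ is weak-to-weak* continuous. Some $P\in\mathcal P$ lies outside it. By separation, there is a continuous $g$ with
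$$Pg>\sqrt{M'}\,\|Kg\|_{L^2(w)}+\varepsilon\|g\|_\infty .$$
Rescale $g$ so that $Pg=\varepsilon$. Then $|g|\le1$ and $\int(Kg)^2dw\le\varepsilon^2/M'$.

Let $\mathcal G$ be the set of continuous $g$ with $|g|\le1$ and $\sup_PPg\ge\varepsilon$. Let $q$ range over the finitely supported distributions on $\mathcal G$. The function $\sum_g q(g)\int(Kg)^2dw$ is bilinear and weakly continuous in $w$, which ranges over a compact convex set. We have shown that its value $\max_w\inf_q$ is at most $\varepsilon^2/M'$. By the minimax theorem (Sion, 1958), so is $\inf_q\max_w$. The claim follows because $M'>M$. $\square$

**Theorem 2** *Let $0<\delta\le1/8$ and $0<M<M(4\delta)$.*

*(a) There is a fixed finite family of models with $\Delta\ge\delta$ such that, for every $n$ and every procedure, one of them has*
$$PFS_n\ge\tfrac14\exp\{-15n\delta^2/(k+M)\}.$$

*(b) $n^*(\delta,1/8)\ge kM/(192\delta^2)$.*

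**Proof.** We use outputs in $\{-1,1\}$, so a model is determined by the $h_i$. Let $\mathrm{kl}(x,y)$ be the Kullback–Leibler divergence between such outputs with means $x$ and $y$. Its second derivative in $x$ is $1/(1-x^2)$. Hence $\mathrm{kl}(x,y)\le\frac23(x-y)^2$ for $|x|,|y|\le\frac12$.

Apply Lemma 1 with $\varepsilon=4\delta$. A design with $h_i=g_j/2$ has $v_i\ge2\delta$, and
$$\sum_jq_j\,\mathrm{kl}\big(0,Kg_j(a)/2\big)\le3\delta^2/M\qquad\text{for all }a. \tag{4}$$

(a) The base model has $h_1=0$, $h_2=\delta$ and $h_i=2\delta$ for $i\ge3$. An alternative either replaces $h_1$ by some $g_j/2$, or replaces one $h_l$, $l\ge2$, by $-\delta$. All these models have $\Delta\ge\delta$. Design 1 is best only in the base model.

By the chain rule, the divergence between the laws of the whole experiment is the expected sum of the divergences of the runs, taken under the base model. By (4), it is at most $3n\delta^2/M$ for some alternative of the first kind. Some design $l\ge2$ receives at most $n/(k-1)$ runs on average. The divergence for the corresponding alternative of the second kind is at most $6n\delta^2/(k-1)\le12n\delta^2/k$.

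The smaller of the two bounds is at most $15n\delta^2/(k+M)$. Now apply the Bretagnolle–Huber inequality
$$\mathbb P(G)+\mathbb Q(G^c)\ge\tfrac12e^{-\mathrm{KL}(\mathbb P\|\mathbb Q)}$$
(Tsybakov, 2009) to the event $G$ that design 1 is not selected.

(b) Suppose that a procedure with budget $n$ has error at most $1/8$ whenever $\Delta\ge\delta$. Under $\mathbb P_0$, draw $j_1,\dots,j_k$ independently from $q$ and set $h_i=g_{j_i}/2$. Define $\mathbb P_i$ in the same way, except that $h_i=0$. Design $i$ is then best, with a gap of at least $2\delta$.

Let $\tau=8n/k$. Let $G_i$ be the event that design $i$ is selected or receives more than $\tau$ runs. We have $\sum_i\mathbb P_0(G_i)\le1+k/8$, so $\mathbb P_0(G_i)\le5/8$ for some $i$. On the other hand, $\mathbb P_i(G_i)\ge7/8$.

Stop the experiment when the procedure requests run number $\lfloor\tau\rfloor+1$ of design $i$. The stopped experiment determines $G_i$, and under $\mathbb P_i$ it is independent of $j_i$. Joint convexity, the chain rule and (4) bound its divergence $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)$ by $3\tau\delta^2/M$. Pinsker's inequality requires this divergence to be at least $2(1/4)^2$. Thus $n\ge kM/(192\delta^2)$. $\square$

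### 3.2 Sequential Selection Procedure

The procedure takes the following inputs, none of which depends on the model:

- a finite or countable set of resolutions $r\in(0,1/2]$, with positive probabilities $p(r)$;
- a measure $w$ that is an $(r,M_r)$-plan for each $r$, with $M_r\ge1$ and weights $\varphi_{P,r}$;
- finite or countable sets $\mathcal P_r\subseteq\mathcal P$, each within distance $3r$ of every scenario;
- numbers $p(P,r)>0$ for $P\in\mathcal P_r$, with $\sum_Pp(P,r)=p(r)$.

The sets $\mathcal P_r$ always exist. Since $L^2(w)$ is separable, we can choose countably many scenarios whose weights are dense in $\{\varphi_{P,r}:P\in\mathcal P\}$. These suffice, because (2) gives $\|P-P'\|\le2r+\|\varphi_{P,r}-\varphi_{P',r}\|_{L^2(w)}$.

Put $\eta_r=r/(5M_r)$, $\kappa_r=r/5$ and $\Psi(z)=z+\sqrt{1+z^2}$. Note that
$$0<\Psi(z)\le1+z+z^2/2,\qquad 1/\Psi(z)=\Psi(-z). \tag{5}$$

**Effective-Scenario Allocation (ESA) Procedure**

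1. Set $V(j,r)=p(r)/k$ and $W_i(P,r)=p(P,r)$ for all designs $i,j$, all $r$ and all $P\in\mathcal P_r$.
2. For $t=1,\dots,T=\lfloor n/3\rfloor$:

   a. Form the probability distributions $x_t(j)\propto\sum_r\kappa_rV(j,r)$ and $\pi_{t,i}(P)\propto\sum_r\eta_rW_i(P,r)$.

   b. Independently draw a leader $I\sim x_t$, a uniformly distributed challenger $J$ and a setting $A\sim w$.

   c. Obtain $Y$ from design $I$ at setting $A$. Obtain $Y'$ from design $I$ under a scenario drawn from $\pi_{t,I}$. Obtain $Y''$ from design $J$ under a scenario drawn from $\pi_{t,J}$.

   d. Multiply each $W_I(P,r)$ by $\Psi\big(\eta_r[\varphi_{P,r}(A)Y-Y'-2r]\big)$. If $J\ne I$, multiply each $V(J,r)$ by $\Psi\big(\kappa_r[Y'-Y''-r]\big)$.
3. Select a design that maximizes $\sum_tx_t(j)$.

Only the leader is examined over the whole uncertainty set. The other designs are run under their currently suspected worst cases. This is the allocation principle of Gao et al. (2017), and the final selection rule resembles that of Li et al. (2025). The two levels of weights follow counterfactual regret minimization (Zinkevich et al., 2007). Mixing over learning rates follows Koolen & van Erven (2015), and (5) is the device of Catoni (2012).

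**Theorem 3** *Let $r\le\Delta/20$ be one of the resolutions. For each $i\ne b$, choose $P_i\in\mathcal P_r$ with $P_ih_i\ge v_i-4r$, and put*
$$\Lambda=k\log\frac k{p(r)}+M_r\sum_{i\ne b}\log\frac1{p(P_i,r)} .$$
*Then ESA satisfies, for every budget,*
$$PFS_n\le4\exp\Big\{-\frac{r\Delta T/20-\Lambda}{2(k+M_r)}\Big\}. \tag{6}$$

**Proof.** The scenarios $P_i$ exist because $|h_i|\le1$ and $\mathcal P_r$ is within distance $3r$ of every scenario. Let $u_{t,i}=\sum_P\pi_{t,i}(P)Ph_i$, so that $u_{t,i}\le v_i$.

We first bound one update, at an arbitrary resolution $r$. Condition on the past and on $I=i$, $J=j$. The variable $Z=\varphi_{P,r}(A)Y-Y'-2r$ has mean within $r$ of $Ph_i-u_{t,i}-2r$. By (1) and (2), $EZ^2\le(\sqrt{M_r}+2)^2\le9M_r$, so $\eta_rEZ^2/2\le r$. Thus (5) gives
$$E\Psi(\eta_rZ)\le1+\eta_r(Ph_i-u_{t,i}),\qquad E\frac1{\Psi(\eta_rZ)}\le1-\eta_r(Ph_i-u_{t,i}-4r). \tag{7}$$
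The variable $Z'=Y'-Y''-r$ has second moment at most 9. In the same way,
$$E\Psi(\kappa_rZ')\le1+\kappa_r(u_{t,i}-u_{t,j}),\qquad E\frac1{\Psi(\kappa_rZ')}\le1-\kappa_r(u_{t,i}-u_{t,j}-2r). \tag{8}$$

The definitions in Step 2a imply
$$\sum_{P,r}\eta_rW_i(P,r)(Ph_i-u_{t,i})=0,\qquad \sum_{j,r}\kappa_rV(j,r)\sum_ix_t(i)(u_{t,i}-u_{t,j})=0 .$$
By the first inequalities in (7) and (8), the totals of $W_i$ and of $V$ are supermartingales. In particular they are almost surely finite, so the procedure is well defined. Only one $W_i$ changes in each round. Therefore the final values
$$S_1=\sum_{j,r}V(j,r),\qquad S_2=\prod_{i\ne b}\sum_{P,r}W_i(P,r)$$
have expectation at most 1.

Now fix the resolution in the statement and define
$$B_1=\sum_t\sum_{i\ne b}x_t(i)(u_{t,i}-u_{t,b}-2r),\qquad B_2=\sum_t\sum_{i\ne b}x_t(i)(P_ih_i-u_{t,i}-4r).$$
Average the second inequalities in (7) and (8) over $I$ and $J$, and use $1-y\le e^{-y}$. It follows that
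$$S_3=\frac{p(r)/k}{V(b,r)}\,e^{\kappa_rB_1/k},\qquad S_4=e^{\eta_rB_2}\prod_{i\ne b}\frac{p(P_i,r)}{W_i(P_i,r)}$$
are also final values of nonnegative supermartingales that start at 1.

By Markov's inequality, all four variables are below $e^z$ with probability at least $1-4e^{-z}$. We have $V(b,r)\le S_1$ and $\prod_{i\ne b}W_i(P_i,r)\le S_2$. On this event, therefore,
$$B_1+B_2<\frac5r\big[2z(k+M_r)+\Lambda\big]. \tag{9}$$

The terms $u_{t,i}$ with $i\ne b$ cancel in $B_1+B_2$. Moreover,
$$P_ih_i-u_{t,b}-6r\ge v_i-v_b-10r\ge\Delta/2 .$$
A false selection requires $\sum_tx_t(b)\le T/2$, and hence $B_1+B_2\ge\Delta T/4$. This contradicts (9) when $z=(r\Delta T/20-\Lambda)/(2(k+M_r))$. $\square$

### 3.3 Optimal Rate and Budget

We can now state the main result.

**Theorem 4** *There are universal constants $c,C>0$ such that the following holds under the assumptions of Section 2.1. Let $\delta,\alpha\in(0,1/8]$, $M_-=M(4\delta)$ and $M_+=M(\delta/20)$. Then*
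$$\frac{c\,\delta^2}{k+M_+}\le\mathcal R^*(\delta)\le\frac{15\,\delta^2}{k+M_-}, \tag{10}$$
$$n^*(\delta,\alpha)\ge\frac c{\delta^2}\Big[kM_-+(k+M_-)\log\frac1\alpha\Big], \tag{11}$$
$$n^*(\delta,\alpha)\le\frac C{\delta^2}\Big[kM_+\log\big(k\,m(\delta/20)\big)+(k+M_+)\log\frac1\alpha\Big]. \tag{12}$$
*Infinite values of $M_\pm$ and of $m(\delta/20)$ are allowed.*

**Proof.** The family in Theorem 2(a) is finite, so for any procedure one of its members satisfies the bound for infinitely many $n$. Letting $M\uparrow M_-$ gives the right side of (10). The two parts of Theorem 2 together give (11), since $\log(1/(4\alpha))\ge\frac13\log(1/\alpha)$.

If $M_+=\infty$, the remaining bounds are trivial. Otherwise, run ESA with the single resolution $r=\delta/20$ and with $M_r=4M_+\ge1$. For each model, $\Lambda$ is finite and independent of $n$. Hence (6) gives the left side of (10).

If $m(r)<\infty$, take $\mathcal P_r$ of that size, with equal probabilities. Then $\Lambda\le4kM_+\log(k\,m(r))$, and (6) gives (12). $\square$

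The two terms of the budget have different meanings. The product $kM$ is the cost of searching the inferior designs for scenarios that expose them. It is needed even at modest confidence. Additional confidence costs only $k+M$, which accounts for checking the best design over the whole set and each rival under one scenario.

Thus the additive structure found by Gao et al. (2017) is correct for the rate, with $M$ in place of $m$, and it can be attained without knowing the means. The size of a grid enters (12) only through a logarithm and does not enter (10).

**Remark 1** ESA can be run without a value of $\delta$ if $M(\varepsilon)<\infty$ for all $\varepsilon$. Use all resolutions $r=2^{-j}$, $j\ge1$, with $p(r)=r$. Let $w_j$ be a $(2^{-j},4M(2^{-j}))$-plan and put $w=\sum_jw_j/(j(j+1))$. Multiplying the weights by $dw_j/dw\le j(j+1)$ shows that $M_r=4j(j+1)M(r)$ is admissible. By (6), the rate on every model is at least a universal multiple of
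$$\frac{\Delta^2}{k+M(\Delta/40)\log^2(40/\Delta)} .$$
The logarithm disappears if one measure is near-optimal at all resolutions, as in Section 4.2.

## 4 Examples

Theorem 4 reduces the cost of robust selection to an approximation problem. We now study this problem for several common uncertainty sets.

### 4.1 Finite and Nonparametric Sets

Consider $m$ linearly independent scenarios with black-box access. Uniform sampling gives $M(\varepsilon)\le m$. By independence, there are $\beta>0$ and functions $|g_j|\le1$ with $P_ig_j=\beta\,1\{i=j\}$. For $\varepsilon<\beta$, applying (3) to a scenario of least $w$-mass gives $M(\varepsilon)\ge(1-\varepsilon/\beta)^2m$. The optimal rate is therefore of order $\delta^2/(k+m)$ when $\delta\le\beta/8$. For a fine grid, however, $\beta$ is very small.

For trace-driven access we will use the following fact. Suppose that every scenario satisfies $P\ll Q$ and
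$$P\{dP/dQ>M\}\le\varepsilon. \tag{13}$$
Then $Q$ is an $(\varepsilon,M)$-plan, with $\varphi_P=(dP/dQ)\,1\{dP/dQ\le M\}$.

**Corollary 5** *With trace-driven access, $\mathcal R^*(\delta)>0$ for all $\delta\in(0,1/8]$ if and only if there is a probability measure $Q$ such that $\sup_{P\in\mathcal P}P(B)\to0$ as $Q(B)\to0$.*

**Proof.** By (10), the first condition means that $M(\varepsilon)<\infty$ for all $\varepsilon>0$. If $Q$ exists, then (13) holds for large $M$, because $Q\{dP/dQ>M\}\le1/M$. Conversely, let $w_j$ be a $(2^{-j},M_j)$-plan. By (3), $P(B)\le2^{-j}+\sqrt{M_jw_j(B)}$ for every $j$. Hence $Q=\sum_j2^{-j}w_j$ has the required property. $\square$

Total variation, Kolmogorov–Smirnov and Wasserstein balls of positive radius on an interval fail this condition. They contain distributions that put a fixed mass on any of uncountably many points. At small gaps, a positive rate over such sets can be guaranteed only under further assumptions on the model.

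### 4.2 Parameter Ranges

Suppose that a run uses $L$ independent exponential variates from each of $d$ independent streams. The vector of rates $\lambda$ ranges over $[\lambda_-,\lambda_+]^d$, where $0<\lambda_-<\lambda_+$.

**Theorem 6** *Fix $d$, $L$ and $\lambda_\pm$. With black-box access, $M(\varepsilon)=\Theta(\log^d(1/\varepsilon))$ as $\varepsilon\to0$. Consequently, as $\delta\to0$,*
$$\mathcal R^*(\delta)=\Theta\Big(\frac{\delta^2}{k+\log^d(1/\delta)}\Big),$$
*with constants independent of $k$. With trace-driven access, for every $\varepsilon$,*
$$M(\varepsilon)\le\Big(1+\sqrt{L/(2\pi)}\,\log(\lambda_+/\lambda_-)\Big)^d. \tag{14}$$

**Proof.** Constants in this proof may depend on $d$, $L$ and $\lambda_\pm$.

*Black-box upper bound.* The input density is an analytic $L^1$-valued function of $\lambda$ on $\{\operatorname{Re}\lambda_j>0\text{ for all }j\}$. By Cauchy's formula on Bernstein ellipses, its product Chebyshev coefficients decay geometrically (Trefethen, 2013, Chapter 8). Keeping the degrees below $D$ in each variable therefore leaves an error of at most $C\rho^{-D}$, for some $\rho>1$.

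Let $w$ be the product arcsine measure on the box. Let $T_{\mathbf l}$ be its orthonormal product polynomials, which satisfy $T_{\mathbf l}^2\le2^d$. The truncated expansion at $\lambda$ is $K_w\varphi$ with $\varphi=\sum_{\mathbf l}T_{\mathbf l}(\lambda)T_{\mathbf l}$, and $\int\varphi^2dw\le(2D)^d$. It suffices to take $D=O(\log(1/\varepsilon))$.

*Black-box lower bound.* Let $y_j$ be the first variate of stream $j$ and put $z_j=1/(1+\lambda_j)$. For coefficients $c_{\mathbf l}$ with $\mathbf l\in\{0,\dots,D-1\}^d$, define
$$g=\sum_{\mathbf l}c_{\mathbf l}\prod_j\frac{y_j^{l_j}e^{-y_j}}{l_j!},\qquad\text{so that}\qquad Kg(\lambda)=\prod_j(1-z_j)\sum_{\mathbf l}c_{\mathbf l}z^{\mathbf l}.$$
We have $|g|\le\max|c_{\mathbf l}|\le C^D\|Kg\|_\infty$. The second inequality follows by expanding the polynomial in Chebyshev polynomials on the fixed box in which $z$ lies.

The functions $Kg$ form a space of dimension $D^d$. For any $w$, this space contains an $f$ with $\max f=\|f\|_\infty=1$ and $\int f^2dw\le D^{-d}$. This is immediate if a nonzero member vanishes $w$-almost everywhere. Otherwise, let $\Gamma$ be the reproducing kernel of the space in $L^2(w)$, and let $a$ maximize $\Gamma(a,a)$. The maximum is at least the $w$-average, which is $D^d$. Then $f=\Gamma(a,\cdot)/\Gamma(a,a)$ has the stated properties.

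Choose $g$ with $Kg=2\varepsilon f$, and take $D=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small enough that $|g|\le1$. Inequality (3) gives $M\ge D^d/4$.

*Trace-driven bound.* Let $S$ be the integral of the pointwise supremum of the densities, and let $w$ be the normalized supremum. Then $dP/dw\le S$, so $M(\varepsilon)\le S$.

The integral factorizes over streams. For one stream, the maximizing rate is the reciprocal of the sample mean, clipped to $[\lambda_-,\lambda_+]$. The two clipped regions together contribute 1, by scale invariance. The remaining region contributes $\log(\lambda_+/\lambda_-)L^Le^{-L}/(L-1)!$. Stirling's inequality gives (14). $\square$

A grid of fineness $\delta$ has polynomially many points in $1/\delta$, but the effective number is polylogarithmic. With trace-driven access it is bounded. The emergency room example of Gao et al. (2017) uses four exponential service time distributions, with means from 12 to 15. If a run uses at most 1000 such service times, (14) gives fewer than four effective scenarios for the entire interval.

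### 4.3 Confidence Regions with Many Parameters

Suppose that $d$ independent normal inputs have unit variances and that each mean is estimated from $N$ observations. A run uses $L$ variates of each input. Let $\mathcal P$ be the usual chi-square confidence region at a fixed level, and let $d\to\infty$ with $s=L/N$ fixed.

The centered sample means of a run, multiplied by $\sqrt L$, form a vector $\xi\sim\mathcal N(\theta,I_d)$. The rest of the input is independent of $\xi$ and has a law free of $\theta$, so it plays no role below. The region becomes
$$\mathcal P=\{\mathcal N(\theta,I_d):|\theta|\le R\},\qquad R^2/d\to s .$$

**Theorem 7** *Fix $s>0$ and $\varepsilon\in(0,1/2]$.*

*(a) With trace-driven access, $d^{-1}\log M(\varepsilon)\to\frac12\log(1+s)$.*

*(b) With black-box access and $s\le1/4$, for a universal constant $C$,*
$$\frac s2\log\frac1{2s}\le\liminf_{d\to\infty}\frac{\log M(\varepsilon)}d\le\limsup_{d\to\infty}\frac{\log M(\varepsilon)}d\le\frac s2\log\frac1s+Cs .$$

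*For fixed $k$ and $\delta,\alpha\in(0,1/8]$, both statements also hold with $n^*(\delta,\alpha)$ in place of $M(\varepsilon)$.*

**Proof.** (a) Let $Q=\mathcal N(0,(1+R^2/d)I_d)$. Under any $P\in\mathcal P$, the variable $\log(dP/dQ)$ has mean at most $\frac d2\log(1+R^2/d)$ and variance $O(d)$, uniformly in $P$. Chebyshev's inequality and (13) give the upper bound.

For the lower bound, fix $0<c<\frac12\log(1+s)$. For large $d$, there are at least $e^{cd}$ scenarios $P_j$ and disjoint sets $B_j$ with $P_j(B_j)\ge3/4$. This is the Gaussian channel coding theorem (Cover & Thomas, 2006, Chapter 9). Applying (3) to the set of least $w$-mass gives $M\ge e^{cd}/16$.

(b) Let $\gamma$ be the standard normal law and let $\mathrm{He}_l$ be the Hermite polynomials, with $\|\mathrm{He}_l\|^2_{L^2(\gamma)}=l!$. The density of $\mathcal N(t,1)$ relative to $\gamma$ is
$$\ell_t=\sum_lt^l\,\mathrm{He}_l/l! .$$

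*Lower bound.* We hide a function with many vanishing moments along a random direction, as in Diakonikolas et al. (2017). The number of moments reflects the restricted range of weighted polynomials (Mhaskar & Saff, 1984).

Put $y_0=R-2\sqrt R$, $y_1=R-\sqrt R$ and $D=\lfloor y_0^2/2\rfloor-1$, so that $D/d\to s/2$. Let $\psi_l$ be the orthonormal Hermite functions in $L^2(\mathbb R)$. Each is $e^{-y^2/2}$ times a polynomial of degree $l$. They satisfy $\psi_l''=(y^2-2l-1)\psi_l$ and $|\psi_l|\le1$ (Indritz, 1961).

For $l\le D$ and $y\ge y_0$, the coefficient $y^2-2l-1$ is at least 1. The maximum principle then gives $|\psi_l(y)|\le e^{-(y-y_0)}$. Hence
$$f_0=1_{(y_1,\infty)}-\sum_{l\le D}\Big(\int_{y_1}^\infty\psi_l\,dy\Big)\psi_l$$
differs from $1_{(y_1,\infty)}$ by at most $(D+1)e^{-\sqrt R}=o(1)$, uniformly.

By construction, $\int f_0\psi_l\,dy=0$ for $l\le D$. Therefore $f=f_0/\|f_0\|_\infty$ is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $D$. Its mean under $\mathcal N(R,1)$ tends to 1.

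For a unit vector $\mathbf e$, let $g_{\mathbf e}(\xi)=f(\langle\mathbf e,\xi\rangle)$. The expansion of $\ell_t$ and the Cauchy–Schwarz inequality give
$$Kg_{\mathbf e}(a)^2\le\sum_{l>D}\langle\mathbf e,a\rangle^{2l}/l! .$$
If $\mathbf e$ is uniform on the sphere and $|a|\le R$, then
$$E\langle\mathbf e,a\rangle^{2l}\le(2l-1)!!\,(R^2/d)^l\le l!\,(2R^2/d)^l .$$
So for every $w$ there is an $\mathbf e$ with $\int(Kg_{\mathbf e})^2dw=O((2R^2/d)^D)$. Applying (3) to $\theta=R\mathbf e$ proves the lower bound.

*Upper bound.* Now put $D=2\lceil R^2/4+R^{3/2}\rceil$, so that again $D/d\to s/2$. Write $\theta=t\mathbf e$ with $0\le t\le R$. All error bounds below are uniform in $\theta$.

We first approximate $\ell_t$ by a polynomial of degree at most $D$. We have $\sqrt{\ell_t}=e^{-t^2/8}\ell_{t/2}$. The squares of its orthonormal Hermite coefficients are the Poisson probabilities with mean $t^2/4$. Let $F$ be its truncation at degree $D/2$. Chebyshev's inequality gives
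$$\|\ell_t-F^2\|_{L^1(\gamma)}\le2\|\sqrt{\ell_t}-F\|_{L^2(\gamma)}=o(1). \tag{15}$$
The product formula
$$\frac{\mathrm{He}_l\,\mathrm{He}_{l'}}{l!\,l'!}=\sum_{j\le\min(l,l')}\frac{\mathrm{He}_{l+l'-2j}}{(l-j)!\,(l'-j)!\,j!}$$
has nonnegative coefficients. So each Hermite coefficient of $F^2$ lies between zero and the corresponding coefficient of $\ell_t$. Thus $F^2=\sum_lc_lR^l\mathrm{He}_l/l!$, with $0\le c_l\le1$ and $c_l=0$ for $l>D$.

Next we approximate $F^2$ by a signed combination of shifts. Let $H=\lceil400R^2\rceil$, and choose $\nu_1,\dots,\nu_H$ with
$$\sum_i\nu_i(i/H)^l=c_l,\qquad 0\le l<H .$$
The absolute coefficients of the $i$th Lagrange polynomial for these nodes sum to at most $(2H)^{H-1}/((i-1)!\,(H-i)!)$. Hence $\sum_i|\nu_i|\le(4e)^H$. It follows that $\sum_i\nu_i\ell_{Ri/H}=F^2+\zeta$, where
$$\|\zeta\|_{L^2(\gamma)}^2\le(4e)^{2H}\sum_{l\ge H}\frac{R^{2l}}{l!}\le\Big(\frac{16e^3R^2}H\Big)^H=o(1). \tag{16}$$

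Finally we remove the dependence of the settings on $\mathbf e$. Let $w$ be the law of $(Ri/H)\mathbf u$, where $i$ is uniform on $\{1,\dots,H\}$ and $\mathbf u$ is independent and uniform on the unit sphere. Let $\Gamma$ be the reproducing kernel of the spherical harmonics of degree at most $D$. This space has dimension at most $\binom{d+D}D$. Set
$$\varphi\big((Ri/H)\mathbf u\big)=H\nu_i\,\Gamma(\mathbf e,\mathbf u).$$

Let $\Pi$ project onto these harmonics on every sphere about the origin. It is an orthogonal projection in $L^2(\gamma^{\otimes d})$, and it fixes polynomials of degree at most $D$. By the Funk–Hecke formula, projecting a function of $\langle\mathbf e,\xi\rangle$ in $\mathbf e$ is the same as projecting it in $\xi$. The density of $K_w\varphi$ relative to $\gamma^{\otimes d}$ is therefore
$$\Pi\big[(F^2+\zeta)(\langle\mathbf e,\cdot\rangle)\big]=F^2(\langle\mathbf e,\cdot\rangle)+\Pi\big[\zeta(\langle\mathbf e,\cdot\rangle)\big].$$
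By (15) and (16), $\|\mathcal N(\theta,I_d)-K_w\varphi\|=o(1)$. Also,
$$\int\varphi^2dw\le H(4e)^{2H}\binom{d+D}D\le H(4e)^{2H}\big(e(1+d/D)\big)^D .$$
Taking logarithms proves the upper bound.

For the last assertion, Pinsker's inequality bounds the distance between two scenarios by $|\theta-\theta'|$. Hence $m(\varepsilon)\le(1+2R/\varepsilon)^d$, and the logarithmic factor in (12) is $O(d\log d)$. The assertion follows from (11) and (12). $\square$

A grid of fixed fineness on this region has $d^{\Theta(d)}$ points, whereas the budgets in Theorem 7 are only exponential in $d$. The theorem also measures the value of access to the inputs. For small $L/N$, to leading order in the exponent, trace-driven simulation needs $e^{dL/(2N)}$ runs and black-box simulation needs $(N/L)^{dL/(2N)}$.

## 5 Conclusions

Under the assumptions of Section 2.1, the effective number of scenarios determines the optimal rate of robust selection, up to universal factors in the rate and the resolution. It determines the optimal budget up to a further logarithmic factor in the search term. For the parametric sets studied here it is far smaller than the size of a grid, and it depends on how the simulator can be accessed.

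The results are worst-case statements over models that satisfy (1). Known structure, such as monotonicity in an input parameter, can make a particular problem easier. The constants in ESA have not been optimized or tested numerically. We leave open when the logarithm in (12) is necessary, and the exact black-box growth rate in Theorem 7 at a fixed $s$.
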